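# Resource-Constrained Project Scheduling with Time Windows: An Exact Algorithm with Running Time $n^{5n/6+o(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider makespan minimization for $n$ non-preemptive jobs subject to renewable resources and arbitrary minimal and maximal time lags. The branching scheme of Fest, Möhring, Stork, and Uetz solves this problem in finitely many steps, with a bound that depends on the time horizon. Enumerating trees of tight constraints removes this dependence and takes time $n^{n+o(n)}$, which to our knowledge is the best general bound so far. We give a deterministic algorithm with running time $n^{5n/6+o(n)}$ for arbitrary integer data and any number of resources. The idea is to enumerate partial schedules separately and to match them by the release dates they impose on each other. The constant $5/6$ drops to $3/4$ if there are no maximal time lags between jobs. It drops to $1/2$ if there are $o(n\log n)$ positive resource requirements, as for any fixed number of resources, or if the horizon is at most $n^{1+o(1)}$. All bounds omit a factor polynomial in the input length, and the algorithms use exponential space.

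## 1 Introduction

In the problem $PS|temp|C_{\max}$, jobs compete for renewable resources, and the difference of any two start times may be bounded from below and from above. The goal is a feasible schedule of minimum makespan. It is already strongly NP-hard to decide whether a feasible schedule exists (Bartusch, Möhring, and Radermacher 1988).

Exact methods include the branch-and-bound algorithms of Bartusch et al. (1988) and De Reyck and Herroelen (1998), and the clause learning approach of Schutt, Feydy, Stuckey, and Wallace (2013). Our starting point is the scheme of Fest, Möhring, Stork, and Uetz (1999), which resolves resource conflicts by raising release dates. Their Theorem 1 gives a fast update of the schedule, and their Theorem 2 states that the scheme finds an optimum in finitely many steps. The proof bounds the depth of the search in terms of an upper bound $T$ on the makespan. For the basic branching rule this dependence is real: two conflicting unit jobs that must start together are postponed by one time unit per level. (Their refinements recognize this particular example.)

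A bound in terms of the number $n$ of jobs follows from known structural results. Some optimal schedule is described by a spanning out-tree of tight constraints (Bartusch et al. 1988; Neumann, Nübel, and Schwindt 2000), and trying all such trees takes time $n^{n+o(n)}$. We know of no better bound for the general problem. The algorithm for difference logic of Dabrowski, Jonsson, Ordyniak, and Osipov (2024) also applies, but it takes time $2^{O(n(\log n+\log k))}$ for coefficients of size $k$. Jansen, Land, and Land (2016) obtain $2^{O(n)}$ for a number of more restricted scheduling and packing problems.

Closest to our method are algorithms that meet in the middle (Horowitz and Sahni 1974). Lenté, Liedloff, Soukhal, and T'kindt (2013) combine this technique with range searching for machine scheduling. Impagliazzo, Lovett, Paturi, and Schneider (2014) combine it with vector domination for 0-1 programs. Kowalik and Socała (2014) use it for channel assignment with bounded weights. In our problem there are two further obstacles. Maximal time lags make early start times depend on late decisions, and there may be too many resources to give each its own coordinate in a range query.

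We overcome both and prove the following bounds, each up to a factor polynomial in the input length.

| Instances | Running time | Statement |
|---|---|---|
| all | $n^{5n/6+o(n)}$ | Theorem 1 |
| $o(n\log n)$ positive resource requirements | $n^{n/2+o(n)}$ | Theorem 2 |
| horizon $T\le n^{1+o(1)}$ | $n^{n/2+o(n)}$ | Corollary 1 |
| no maximal time lags between jobs | $n^{3n/4+o(n)}$ | Theorem 3 |

The first line replaces finite termination by a guarantee of $(n!)^{5/6+o(1)}$. It is achieved by a new algorithm, which keeps from Fest et al. the use of release dates to represent scheduling decisions. If few jobs are in process halfway through an optimal schedule, we divide the resource checks between two lists of partial schedules. If many are, then the tree of tight constraints has many leaves or many tight time lags, and both can be found cheaply.

Section 2 fixes the notation. Section 3 develops the general algorithm, Section 4 treats the three special cases, and Section 5 closes with some remarks.

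## 2 Model and Notation

Let $J=\{1,\dots,n\}$ and $V=J\cup\{0\}$. Job $0$ marks the project start and job $n$ the project end. Job $j$ has an integer processing time $p_j$, with $p_0=0$. A *schedule* is an integer vector $S$ of start times with $S_0=0$. It is *time-feasible* if $S_j\ge S_i+d_{ij}$ for all $i\ne j$, where $d_{ij}\in\mathbb Z\cup\{-\infty\}$. We assume $d_{0j}\ge0$ and $d_{jn}\ge0$, so all start times lie between $0$ and the makespan $S_n$. We do not pass to the transitive closure of the $d_{ij}$. A *partial schedule* on $X\subseteq J$ assigns start times to the jobs in $X$. It is time-feasible if it satisfies the temporal constraints within $X\cup\{0\}$.

Resource $k$ has a constant capacity $R_k$, of which job $j$ requires $r_{jk}$ units while in process. These are nonnegative integers. A set of jobs is *forbidden* if it exceeds some capacity. A time-feasible schedule is *feasible* if no set $\mathcal A(S,t)=\{j\mid S_j\le t<S_j+p_j\}$ is forbidden. A job of length $0$ may be replaced by a job of length $1$ without resource requirements, as all other constraints refer to start times. Hence we assume $p_j\ge1$ for $j\in J$.

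By binary search, it suffices to find a feasible schedule with $S_n\le T$, or to report that there is none. Lemma 1 below shows that values $T\le\sum_i\max\{p_i,\max_j d_{ij}\}$ suffice. We include the constraint $S_n\le T$ in $d_{n0}$.

Each job $j\in J$ has two *events*. Its start has the *key* $2nS_j+n+j$, and its completion has the key $2n(S_j+p_j)+j$. The keys are distinct. They order the events by time, with completions first in case of a tie. A job is *open* after $c$ events if its start, but not its completion, is among the first $c$ events.

Every set $\mathcal A(S,t)$ occurs as a set of open jobs. Conversely, the open jobs after a start at time $t$ lie in $\mathcal A(S,t)$, and those after a completion at time $t$ lie in $\mathcal A(S,t-1)$. Thus *the resource constraints hold if and only if no set of open jobs is forbidden*.

A job is *early* if both of its events are among the first $n$ events, and *late* if both are among the last $n$. The *overlap* $w(S)$ is the number of jobs open after $n$ events. Counting the events in each half gives
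$$\#\{\text{early jobs}\}=\#\{\text{late jobs}\}=\frac{n-w(S)}2. \tag{1}$$

Logarithms are binary, $n$ is assumed to be large, and $O^*$ hides factors polynomial in the input length. To *guess* an object means to branch over all of its possible values. Branches in which a construction is undefined are abandoned.

## 3 The solution procedure

### 3.1 Trees of tight constraints

We first single out one feasible schedule to look for. The existence of the tree in the next lemma is classical. The last assertion is a form of the fact that the spanning trees in a triangulation of a root polytope are determined by their degree vectors (Postnikov 2009, Section 12).

**Lemma 1.** *If the instance is feasible, there are a feasible schedule $S$ and a spanning out-tree on $V$ with root $0$ in which each arc $(i,j)$ is designated either as a* lag arc*, with $S_j=S_i+d_{ij}$, or as a* resource arc*, with $i\in J$ and $S_j=S_i+p_i$. The lag arcs of the tree can be computed in polynomial time from the set $H$ of their heads and the numbers $b_i$ of lag arcs leaving each $i\in V$.*

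*Proof.* Let $S'$ be feasible. Form a digraph $G$ on $V$ with a lag arc $(i,j)$ of length $d_{ij}$ whenever $d_{ij}$ is finite, and a resource arc $(i,j)$ of length $p_i$ whenever $i,j\in J$ and $S'_i+p_i\le S'_j$. A schedule *respects* $G$ if $S_j-S_i$ is at least the length of each arc $(i,j)$.

Every schedule that respects $G$ is feasible. Indeed, jobs that it processes simultaneously are joined by no resource arc. So they overlap pairwise in $S'$, and pairwise intersecting intervals have a common point.

As $S'$ respects $G$, there is no cycle of positive length. Number the lag arcs of $G$ by $\nu=1,2,\dots$ and shorten the $\nu$th by $2^{-\nu}$. Denote the shortened lags by $\tilde d_{ij}$. Take a tree of longest paths from $0$ for the shortened lengths, with distances $\tilde S$. The total shortening is less than $1$, so the tree paths are also longest for the original integer lengths. Their original lengths define a schedule $S$ which respects $G$ and makes all tree arcs tight.

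Now consider any set of lag arcs of $G$ in which exactly one arc enters each $j\in H$, no arc enters any other job, and $b_i$ arcs leave each $i$. Since $\tilde d_{ij}\le\tilde S_j-\tilde S_i$, its shortened length is at most
$$\sum_{j\in H}\tilde S_j-\sum_{i\in V}b_i\tilde S_i .$$
The lag arcs of the tree attain this value. Different sets of lag arcs have shortened lengths with different fractional parts. Hence the lag arcs of the tree are the unique optimum of a transportation problem that depends only on the instance, $H$ and $b$. □

We fix such a schedule $S$ with its tree and call it the *target*. There are at most $2^n\binom{2n}{n}\le8^n$ pairs $(H,b)$, so we can afford to guess the lag arcs. Once they are known, *each start time of the target is one of $4^n$ computable numbers*. This is because it is the sum of a subset of the processing times and a subset of the at most $n$ known lags.

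Call $i$ and $j$ *linked* in a schedule if $S_j-S_i\in\{d_{ij},p_i,-d_{ji},-p_j\}$. Let $X\subseteq J$, and suppose that start times are given on a set $Q\ni0$. A partial schedule on $X$ is *anchored* at $Q$ if it agrees with these times on $X\cap Q$ and each job of $X\setminus Q$ is connected to $Q$ by links within $X\cup Q$. Such a partial schedule is determined by naming, for each job of $X\setminus Q$, the next job on a shortest connection and the kind of link. So the list $\mathcal S_X$ of all time-feasible anchored partial schedules satisfies
$$|\mathcal S_X|\le(4n+4)^{|X|}, \tag{2}$$
and it can be generated in time $O^*((4n+4)^{|X|})$.

**Lemma 2.** *For every $W\subseteq J$ there are a partition $J=A\cup B$ and a set $Q\ni0$ with $|Q|\le\lceil\log\log n\rceil+1$ such that the restrictions of the target to $A$ and to $B$ are anchored at $Q$, and each of $A$ and $B$ contains at least $|W|/2-n/\log n-1$ jobs of $W$.*

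*Proof.* Start with $B=\emptyset$ and $Q=\{0\}$, and write $g=\lfloor|W|/2\rfloor-|B\cap W|$. If $g\ge1$, consider the tree that remains on $V\setminus B$. Choose a deepest vertex $v$ with at least $g$ proper descendants in $W$. The subtree of each child of $v$ contains at most $g$ jobs of $W$, and together they contain at least $g$. So some union of these subtrees contains between $g/2$ and $g$ jobs of $W$: take a single one if it has at least $g/2$, and collect subtrees greedily otherwise. Move this union to $B$ and add $v$ to $Q$.

Each round at least halves $g$ and keeps it nonnegative. After at most $\lceil\log\log n\rceil$ rounds we have $g\le n/\log n$. Put $A=J\setminus B$. Every job has its parent in its own part or in $Q$, which proves the claim. □

To *split the target with respect to $W$* means to guess $(H,b)$, the sets $A,B,Q$, and the start times on $Q$, and then to generate $\mathcal S_A$ and $\mathcal S_B$. This creates $2^{O(n\log\log n)}$ branches. In one of them, the sets are those of Lemma 2 and the lists contain the two parts of the target.

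### 3.2 Exchange of release dates

A partial schedule on $X$ imposes on each job $j\notin X$ the release date
$$d^X_{0j}:=\max_{i\in X}\{S_i+d_{ij}\}.$$
This is the kind of expression that Fest et al. use in their update step. Partial schedules on disjoint sets $A$ and $B$ satisfy all temporal constraints between $A$ and $B$ if and only if, component-wise,
$$\Big((d^A_{0j})_{j\in B},\ (-S_i)_{i\in A}\Big)\ \le\ \Big((S_j)_{j\in B},\ (-d^B_{0i})_{i\in A}\Big). \tag{3}$$
The left side depends only on the first partial schedule, and the right side only on the second. There are at most $n$ coordinates, although up to order $n^2$ constraints are tested.

Such comparisons are handled by the divide-and-conquer method of Bentley (1980); see Chan (2008) for its use in high dimension. We include the proof for the form we need.

**Lemma 3.** *Let $X$ and $Y$ be families of $N\le2^h$ vectors in total from $(\mathbb Z\cup\{\pm\infty\})^m$, and let $M=\binom{h+m}{m}$. One can compute pairs $(X_\nu,Y_\nu)$ of nonempty subfamilies such that $x\le y$ holds if and only if $(x,y)\in X_\nu\times Y_\nu$ for some $\nu$, and every vector belongs to at most $M$ pairs. The time is $NM$ times a polynomial in $h$, $m$ and the length of the numbers.*

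*Proof.* If $X$ or $Y$ is empty, return nothing. Otherwise, if $m=0$, return $(X,Y)$. In the remaining case sort all vectors by the last coordinate, with $X$ before $Y$ in case of a tie, and cut the sequence into halves. Recurse on each half. Also recurse, without the last coordinate, on the $X$-vectors of the lower half and the $Y$-vectors of the upper half. The omitted pairs have $x_m>y_m$, so the output is correct.

Each vector enters one call with parameters $(h-1,m)$ and at most one with $(h,m-1)$. By Pascal's rule it reaches at most $M$ terminal calls. The recursion depth is at most $h+m$, which gives the running time. □

We always have $h=O(n\log n)$. From $M\le(e(h+m)/m)^m$ we obtain
$$M=(\log n)^{O(n)}\ \text{ if } m=O(n),\qquad M=n^{o(n)}\ \text{ if } m=o(n\log n). \tag{4}$$

### 3.3 Schedules with small overlap

To check resource constraints one needs only the order of the events. We let the list for $A$ check the first half of this order and the list for $B$ the second half. Each list is told the relevant part of the order of the other.

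**Lemma 4.** *Let a number $s$, a partition $J=A\cup B$, and lists $\mathcal S_A,\mathcal S_B$ of time-feasible partial schedules that satisfy (2) be given. Suppose that some feasible schedule is composed of members of the two lists and has at least $s$ early jobs in $A$ and at least $s$ late jobs in $B$. Then a feasible schedule can be found in time $O^*(n^{n-s+o(n)})$.*

*Proof.* Guess the *pattern* of that schedule, that is, the word in $\{A,B\}^{2n}$ which tells to which part each event belongs. Given the pattern, a partial schedule $S^A$ places its events, in the order of their keys, on the positions marked $A$. The same applies to $S^B$.

Let $\sigma(S^B)$ be the sequence of events that $S^B$ places in the first half. Let $\tau(S^A)$ be the sequence that $S^A$ places in the second half. Delete $S^B$ if $\sigma(S^B)$ involves more than $|B|-s$ jobs, and delete $S^A$ if $\tau(S^A)$ involves more than $|A|-s$ jobs. The parts of the assumed schedule survive.

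We count the remaining sequences $\sigma$. There are at most $2^n$ choices for the set $X$ of jobs involved. The sequence is an initial segment of the event order of $X$, and its length is fixed by the pattern. Let $x=|X|\ge1$. Keys are affine functions of the start times. So the event order of $X$ is determined by a region of an arrangement of at most $2x^2$ hyperplanes in $\mathbb R^x$. There are at most $\sum_{i\le x}\binom{2x^2}{i}\le(2ex)^x$ regions. Thus at most $2^{O(n)}n^{|B|-s}$ sequences $\sigma$ occur, and symmetrically at most $2^{O(n)}n^{|A|-s}$ sequences $\tau$.

For each pair $(\sigma,\tau)$ of occurring sequences we form two sublists.

- Take each $S^A$ with $\tau(S^A)=\tau$. Together with $\sigma$ it fills the first $n$ positions. Keep it if no set of open jobs after $c\le n$ events is forbidden.
- Take each $S^B$ with $\sigma(S^B)=\sigma$. Together with $\tau$ it fills the last $n$ positions. For $c>n$ this determines the open jobs after $c$ events, namely those whose completion, but not their start, lies behind position $c$. Keep $S^B$ if none of these sets is forbidden.

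Two kept partial schedules really have the guessed pattern if and only if the keys increase between any two neighboring positions with different letters. Each such condition compares a number computed from $S^A$ with a number computed from $S^B$. After a change of sign where necessary, it becomes one more coordinate in (3). We apply Lemma 3 to the resulting vectors, which have at most $3n$ coordinates.

Any pair that satisfies all the inequalities is time-feasible and has passed all resource checks for its true event order. So it is a feasible schedule. The assumed schedule provides such a pair.

Each $S^A$ is examined once for every $\sigma$, and each $S^B$ once for every $\tau$. By (2), the total size of the sublists is at most $2^{O(n)}n^{|A|+|B|-s}$. The bound follows from (4). □

**Proposition 1.** *Given $\theta\in[0,n]$, one can find a feasible schedule in time $O^*(n^{(3n+\theta)/4+o(n)})$ if the target has overlap at most $\theta$.*

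*Proof.* Split the target with respect to its early jobs. By (1) and Lemma 2, both parts contain at least $s=(n-\theta)/4-n/\log n-1$ early jobs. One part contains at least half of the late jobs, hence at least $s$. Call that part $B$ and apply Lemma 4. □

### 3.4 Start times from given domains

For large overlap we need a subroutine which chooses each start time from a given set, in roughly the square root of the time of exhaustive search. It uses two tools.

The first is Shearer's product theorem (Chung, Graham, Frankl, and Shearer 1986), in the following form. Let $Z$ be a finite set of tuples, and let a family of index sets cover every coordinate exactly twice. If $Z_a$ denotes the projection of $Z$ to the $a$th index set, then
$$|Z|\le\prod_a|Z_a|^{1/2}. \tag{5}$$

The second is an elementary bound on cuts.

**Lemma 5.** *Consider a loopless graph with nonnegative edge weights, total weight $\Gamma$, and weighted degrees at most $\gamma$. Its vertices can be ordered so that the edges leaving any initial segment have weight at most $\Gamma/2+4\sqrt{\Gamma\gamma}+\gamma$.*

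*Proof.* Write $e(Z)$ for the weight inside a vertex set $Z$ and $\operatorname{cut}(Z)$ for the weight leaving it. For uniformly random $Z$, the variable $e(Z)$ has mean $\Gamma/4$. Its variance is at most $\Gamma\gamma/2$, since disjoint edges contribute independently and every edge meets edges of total weight at most $2\gamma$. By Chebyshev's inequality there is a set $Z$ for which both $e(Z)$ and $e(\bar Z)$ are within $2\sqrt{\Gamma\gamma}$ of $\Gamma/4$. Then $\operatorname{cut}(Z)$, $2e(Z)$ and $2e(\bar Z)$ are all at most $\beta:=\Gamma/2+4\sqrt{\Gamma\gamma}$.

We empty $Z$ one vertex at a time. For a nonempty $Z'\subseteq Z$,
$$\sum_{v\in Z'}\big(\operatorname{cut}(Z'\setminus\{v\})-\operatorname{cut}(Z')\big)=2e(Z')-\operatorname{cut}(Z').$$
If $\operatorname{cut}(Z')\ge2e(Z')$, some removal does not increase the cut. Otherwise $\operatorname{cut}(Z')<\beta$, and any removal leaves a cut of at most $\beta+\gamma$. So the cut never exceeds $\beta+\gamma$. Do the same for $\bar Z$. Now list $Z$ in reverse order of removal, followed by $\bar Z$ in order of removal. □

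**Proposition 2.** *Let sets $\Delta_j\subset\mathbb Z$ with $1\le|\Delta_j|\le n^2$ be given for $j\in J$. In time*
$$O^*\Big(n^{o(n)}\prod_{j\in J}|\Delta_j|^{1/2}\Big)$$
*one can find a feasible schedule with $S_j\in\Delta_j$ for all $j$, or decide that there is none.*

The proof first makes groups of jobs independent with respect to the temporal constraints, in the spirit of temporal decoupling (Hunsberger 2002). It then checks the resources by dynamic programming. We borrow three ideas from query evaluation and subgraph finding: treating inequalities by range searching (Abo Khamis et al. 2020), grouping tuples by degree (Alon, Yuster, and Zwick 1997), and listing a join one coordinate at a time (Atserias, Grohe, and Marx 2013).

*Proof.* **Periods and classes.** Put $K=\lceil\log\log n\rceil$ and $u=\lceil2n/K\rceil$. Divide the event sequence of a solution into $K$ consecutive nonempty *periods* of at most $u$ events each. Guess the period of every event and the last key of every period. There are at most $K^{2n}(2n^3)^K=n^{o(n)}$ choices. We keep only those with increasing last keys and at most $u$ events per period. Delete from each $\Delta_j$ the values that put an event of $j$ outside the key range of its period.

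For periods $z\le z'$, the jobs that start in $z$ and complete in $z'$ form a possibly empty *class*, which *touches* $z$ and $z'$. There are at most $K^2$ classes. The classes touching a given period contain at most $u$ jobs in total. For each class $a$, let $\mathcal P_a$ be the list of time-feasible partial schedules on $a$ with start times from the domains. Then $|\mathcal P_a|\le n^{2u}=n^{o(n)}$. We abandon the branch if some list is empty.

**Contracts.** For every two classes, apply Lemma 3 to their lists and the vectors (3). This yields $n^{o(n)}$ pairs of sublists, and each partial schedule lies in at most $M=(\log n)^{O(n)}$ of them.

A *contract* $y$ is a tuple that selects one of these pairs for every two classes. Let $y_a$ consist of the selections that involve $a$. Let $\mathcal P_a(y_a)$ be the set of members of $\mathcal P_a$ that lie in all sublists selected for $a$. By Lemma 3, the time-feasible schedules within the domains are exactly the members of the products $\prod_a\mathcal P_a(y_a)$, as $y$ ranges over all contracts. Moreover,
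$$\sum_{y_a}|\mathcal P_a(y_a)|\le M^{K^2}|\mathcal P_a|. \tag{6}$$
All nonempty sets $\mathcal P_a(y_a)$ can be generated in time $O^*(n^{o(n)})$, by going through the at most $M^{K^2}$ values of $y_a$ for each member of $\mathcal P_a$.

**Listing the contracts.** For each class guess a power of two $N_a\le|\mathcal P_a|$; there are $n^{o(n)}$ choices in all. Put
$$\mathcal Y_a=\{y_a\mid N_a\le|\mathcal P_a(y_a)|<2N_a\},$$
and abandon the branch if one of these sets is empty. For the right guess, a contract containing the solution has $y_a\in\mathcal Y_a$ for all $a$. By (6) we have $|\mathcal Y_a|\le M^{K^2}|\mathcal P_a|/N_a$.

We list the contracts with $y_a\in\mathcal Y_a$ for all $a$ one coordinate at a time. A partial tuple is retained only if, for each $a$, its coordinates involving $a$ extend to a member of $\mathcal Y_a$. Every coordinate involves exactly two classes. By (5), the number of tuples retained at any stage is at most
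$$\prod_a|\mathcal Y_a|^{1/2}\le M^{K^4}\prod_a\big(|\mathcal P_a|/N_a\big)^{1/2}. \tag{7}$$
Here $M^{K^4}=2^{O(n(\log\log n)^5)}=n^{o(n)}$. Extending one tuple by one coordinate in all possible ways takes time $O^*(n^{o(n)})$.

**Checking the resources.** Fix a listed contract. It remains to choose a member of each $\mathcal P_a(y_a)$ so that no set of open jobs is forbidden. The open sets within a period $z$ depend only on the choices for the classes that touch $z$. Every other job is either open throughout $z$ or not at all, and its class tells which.

Form a graph on the periods, with an edge of weight $\log N_a$ for each class $a$ that touches two different periods. Its total weight is at most $\sum_a\log N_a\le2n\log n$, and its weighted degrees are at most $2u\log n$. By Lemma 5, there is an order of the periods in which every initial segment has a cut of weight at most
$$\tfrac12\sum_a\log N_a+O\big(n\log n/\sqrt K\big).$$
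We find the best order by trying all $K!$ of them, and process the periods in that order.

After a set $Z$ of periods has been processed, a *state* is a choice for the classes that touch both $Z$ and its complement. We store the states that extend to all classes touching $Z$ without a forbidden open set in a period of $Z$, each with one such extension. To process the next period, we combine every stored state with the at most $n^{2u}$ choices for the classes that touch this period and are not yet fixed, and test its open sets. This is correct because a class that touches only periods of $Z$ affects no later test.

The number of states is at most the product of $2N_a$ over the classes in the cut, which is at most
$$n^{o(n)}\prod_aN_a^{1/2}. \tag{8}$$
When we multiply (7) and (8), the factors $N_a$ cancel. The total time is $O^*(n^{o(n)}\prod_a|\mathcal P_a|^{1/2})$, and $\prod_a|\mathcal P_a|\le\prod_j|\Delta_j|$. □

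### 3.5 Schedules with large overlap

**Proposition 3.** *Given $\theta\in[0,n]$, one can find a feasible schedule in time $O^*(n^{n-\theta/2+o(n)})$ if the target has overlap at least $\theta$.*

*Proof.* Let $\Lambda$ be the set of leaves of the target's tree that are entered by a resource arc. We claim that
$$w(S)\le|\Lambda|+2|H|. \tag{9}$$
From each job that is open after $n$ events, follow resource arcs of the tree until a job without an outgoing resource arc is reached. Two open jobs cannot lead to the same end. Otherwise one of them would reach the other along resource arcs and would complete no later than the other starts, whereas they are in process at a common time. Each end lies in $\Lambda$, lies in $H$, or is the tail of a lag arc. This proves (9).

Guess $(H,b)$ and a set $\Lambda\subseteq J\setminus H$ with $|\Lambda|+2|H|\ge\theta$, and compute the lag arcs. Then guess the parent of each job in $J\setminus(H\cup\Lambda)$, in at most $n^{n-|H|-|\Lambda|}$ ways. No job of $\Lambda$ is a parent, so this determines all start times outside $\Lambda$. Give these jobs singleton domains. Give each job in $\Lambda$ the domain consisting of the at most $n$ completion times of the jobs in $J\setminus\Lambda$.

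For the right guesses, the target lies within these domains. Proposition 2 then finds a feasible schedule in time $O^*(n^{|\Lambda|/2+o(n)})$. The total exponent is $n-|H|-|\Lambda|/2+o(n)\le n-\theta/2+o(n)$. □

### 3.6 Correctness and running time

The procedures of Propositions 1 and 3 obey their time bounds on every instance, and they return only feasible schedules. The assumption on the overlap is needed only to guarantee success. We can therefore run both.

**Algorithm 1:** Feasibility test for a given bound $T$

```
Input  : temporal constraints including S_n ≤ T, resource constraints
Output : a feasible schedule or "infeasible"

run the procedure for overlap at most n/3;           (Section 3.3)
run the procedure for overlap at least n/3;          (Section 3.5)
if a schedule was found then return it;
return "infeasible";
```

If the instance is feasible, the target exists and one of the two procedures succeeds. For $\theta=n/3$, both $(3n+\theta)/4$ and $n-\theta/2$ equal $5n/6$. Binary search over $T$ adds a polynomial factor. This proves our main result.

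**Theorem 1.** *There is a deterministic algorithm which, for every instance of $PS|temp|C_{\max}$ with $n$ jobs, integer data and any number of resources, computes an optimal schedule or proves infeasibility in time $O^*(n^{5n/6+o(n)})$.*

## 4 Improving the performance

### 4.1 Few resource requirements

Let $q$ be the number of pairs $(j,k)$ with $r_{jk}>0$. If $q$ is small, the resource constraints fit into the comparison (3).

**Theorem 2.** *Instances of $PS|temp|C_{\max}$ with $q=o(n\log n)$ can be solved in time $O^*(n^{n/2+o(n)})$. If $q=O(n)$, in particular for any fixed number of resources, the time is $O^*(n^{n/2}(\log n)^{O(n)})$.*

*Proof.* Split the target with respect to $J$. We keep only branches in which both parts have at most $n/2+n/\log n+1$ jobs. By (2), both lists then have size $2^{O(n)}n^{n/2}$.

For each resource $k$, let $J_k=\{j\mid r_{jk}>0\}$. Guess the pattern in $\{A,B\}^{2|J_k|}$ of the events of $J_k$. There are at most $4^q$ choices for all resources together. As in Lemma 4, each partial schedule places its events on the positions of its letter. At most $2q$ key comparisons express that a pair of partial schedules has all the guessed patterns.

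For such a pair, resource $k$ is respected if and only if, after each position of its pattern,
$$\sum_{j\in A\cap J_k\text{ open}}r_{jk}\ \le\ R_k-\sum_{j\in B\cap J_k\text{ open}}r_{jk}.$$
Given the pattern, the left side is computed from $S^A$ and the right side from $S^B$. These conditions give $2q$ more coordinates.

With (3), we have vectors of dimension at most $n+4q$. Every pair that satisfies all the inequalities is a feasible schedule, and for the right guesses the target is such a pair. Lemma 3 and (4) give both bounds. □

### 4.2 Short horizons

**Corollary 1.** *If $T<n^2$ is given, an optimal schedule among those of makespan at most $T$ can be found, or shown not to exist, in time $O^*((T+1)^{n/2}n^{o(n)})$ for any number of resources. For $T\le n^{1+o(1)}$ this is $O^*(n^{n/2+o(n)})$.*

*Proof.* Apply Proposition 2 with $\Delta_j=\{0,\dots,T\}$ in each step of the binary search. □

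The corollary covers, for example, all instances in which the processing times and the finite time lags are bounded in absolute value by a constant.

### 4.3 No maximal time lags

Without maximal time lags, we can place all early jobs in $A$ and all late jobs in $B$. Release dates $d_{0j}$ and deadlines $-d_{j0}$ remain arbitrary, and ordinary precedence constraints are included.

**Theorem 3.** *Instances in which every finite $d_{ij}$ with $i,j\in J$ is nonnegative can be solved in time $O^*(n^{3n/4+o(n)})$.*

*Proof.* If the target $S$ has overlap at least $n/2$, Proposition 3 gives the bound. So assume that its overlap is at most $n/2$. Let $B$ be the set of late jobs, and put
$$A=J\setminus B,\qquad t=\max_{j\in A}S_j,\qquad Q=\{0\}\cup\{j\in A\mid S_j=t\}.$$
All jobs of $B$ start at time $t$ or later. Consider the digraph $G$ from the proof of Lemma 1. Its arcs within $J$ have nonnegative length. So an arc $(i,j)$ with $i\in B$ and $j\in A$ forces $t\le S_i\le S_j\le t$. Hence *every arc leaving $B$ ends in $Q$*. In particular, each job of $A\setminus Q$ has its parent in $A\cup\{0\}$, and the restriction of $S$ to $A$ is anchored at $Q$.

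Among the schedules $S^*\ge S$ that respect $G$ and agree with $S$ on $A$, choose one with the largest sum of start times. It exists because all start times are at most $T$, and it is feasible because it respects $G$.

Every job of $B$ has a directed path of tight arcs that leaves $B$. Otherwise no tight arc would leave the set of jobs without such a path, and this set could be postponed by one time unit. The path leaves $B$ through an arc into $Q$. Thus the restriction of $S^*$ to $B$ is anchored at $Q$ as well.

Only late jobs have moved, and only to later times. So $S^*$ has the same first $n$ events as $S$. By (1), it has at least $n/4$ early jobs in $A$ and at least $n/4$ late jobs in $B$.

Now guess $(H,b)$, the sets $B$ and $Q$, and the number $t$, which is one of the $4^n$ candidates from Section 3.1. This creates $2^{O(n)}$ branches. Generate $\mathcal S_A$ and $\mathcal S_B$, and apply Lemma 4 with $s=n/4$. □

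## 5 Concluding Remarks

Project scheduling with time windows can be solved exactly without enumerating anything close to $n!$ candidates, whatever the size of the numbers and the number of resources. Two observations drive the result. The tight time lags of a suitable optimal schedule can be guessed in $2^{O(n)}$ ways, and all temporal constraints between two partial schedules reduce to one comparison of release date vectors.

The results are worst-case bounds. The algorithms store exponentially long lists, their $o(n)$ terms are large, and we have not implemented them. We do not claim that the exponents are best possible. In particular, we have reached $n^{n/2+o(n)}$ only under the assumptions of Theorem 2 or Corollary 1, and we leave open whether this bound holds for all instances.
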